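# On Federated Averaging in One Dimension: Sampling More Clients Can Cost Polynomially More Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number $S$ of sampled clients affects the time Federated Averaging (FedAvg) needs to visit an approximately stationary point. The problems are one-dimensional, with a convex global objective and $L$-smooth, possibly nonconvex clients. Gradients are exact and stepsizes are at most $1/L$. The even number $n$ of clients and the number $Q\ge2$ of local steps are fixed.

Wang, Huang, Johansson and Pu recently proved a bound that improves with $S$, and gave an example that it covers although bounded gradient dissimilarity fails. On that example, with initial gap $\Delta_f$, one sampled client needs $\Delta_f^{1/2+1/(2Q)+o(1)}$ rounds with any fixed stepsize. Full participation needs $\Theta(\Delta_f^{3/2})$ rounds with the best adaptive stepsizes, matching their bound. We find the optimal exponent for every $S$. Under their stepsize cap, it strictly increases with each client beyond the second.

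The reversal also holds in the worst case. For $n\ge8$ clients with three bounded derivatives and i.i.d. stepsizes, the minimax time to reach gradient norm $\epsilon$ is $\epsilon^{-E+o(1)}$. The exponent $E$ is explicit and rises from $5/2$ at $S=1$ to $3$ at $S=n$. Adaptive stepsizes change neither endpoint.

## I. Introduction

In federated learning, a server and $n$ clients look for a stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only client $i$ knows $f_i$. A round of FedAvg [2] draws $S$ distinct clients uniformly, lets each take $Q$ gradient steps from the current model, and averages the results. Sampling is usually treated as a source of error that a larger cohort reduces.

Wang, Huang, Johansson and Pu [1] analyze this method for clients that are only $L$-smooth and bounded below. Write
$$\Delta_f=f(x_0)-\inf f,\qquad \sigma_f^\star=\inf f-\frac1n\sum_i\inf f_i,\qquad I_S=\frac{n-S}{n-1}.$$
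With exact gradients, their Theorem 2 gives $\min_t\mathbb E\|\nabla f(x_t)\|^2\le\epsilon^2$ after
$$O\Big(R^{3/2}+\frac{I_S}{S}R^2\Big)\quad\text{rounds},\qquad R=\frac{L(\Delta_f+\sigma_f^\star)}{\epsilon^2}\ge1.\tag{2}$$
The first term comes from client drift. The second comes from sampling and shrinks by the speedup factor $S/I_S$.

To show that their assumptions do not imply bounded gradient dissimilarity (BGD), they introduce the two objectives
$$r+u,\quad r-u,\qquad r(x)=\sqrt{1+x^2},\quad u(x)=\tfrac12r(x)\sin\sqrt{r(x)}.\tag{3}$$
This raises two questions. How close is (2) to the truth on (3)? Does the speedup in $S$ describe the algorithm, or only the bound?

We show that on (3) the first term of (2) is exact under full participation, while the dependence on $S$ runs the other way. The speedup factor moves into the exponent, through
$$m=\Big(1-\frac1Q\Big)\frac{S}{I_S}\in(0,\infty].\tag{4}$$

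The cause is visible at the points where the two client gradients agree. Local steps repel the iterate from these points, and sampling noise can carry it past them. The repulsion and the noise variance are both quadratic in the stepsize, so their ratio, measured by $m$, survives stepsize tuning.

**Table I.** Exponents of the number of rounds for $n=1000$, $Q=10$ and the stepsize cap $1/(8QL)$ of [1]. The entries are evaluated from the theorems to within $0.01$. Remark 1 compares the stationarity criteria.

| $S$ | Power of $\Delta_f$ on (3): bound (2) | Theorem 1 | Worst-case power of $1/\epsilon$: bound (2) | Theorem 2(i) |
|---|---|---|---|---|
| 1 | 2 | **0.55** | 4 | **2.5** |
| 2 | 2 | **0.78** | 4 | **2.5** |
| 3 | 2 | **0.96** | 4 | **2.85** |
| 10 | 2 | **1.30** | 4 | **3** |
| 100 | 2 | **1.48** | 4 | **3** |
| 1000 | 1.5 | **1.5** | 3 | **3** |

### A. Related Works

Upper bounds that improve with $S$ appear in [1], [3], [4]. The lower bounds on client drift in [4]–[7], including the recent work of Patel et al. [7], use convex clients and full participation, and they measure the objective gap. Drori and Shamir [8] prove stationarity lower bounds for SGD, which has no local steps. Charles et al. [9] report diminishing returns and training failures with large cohorts in experiments. We know of no earlier proof that the optimal round-complexity exponent of FedAvg can increase with the cohort size.

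Several of our tools come from elsewhere. Power laws governed by a root of $\mathbb EA^s=1$, for a random multiplier $A$, go back to Kesten [10]. They were applied to stochastic optimization in [11], [12]. The second-order expansion of several local steps appears in [13]. Transport by zero-mean fluctuations is the subject of the literature on Brownian ratchets [14]. Our worst-case upper bound adapts the classical formula for the mean passage time of a diffusion [15].

Noise is also known to help SGD escape local minima [16]. Here the global objective is convex, and the obstacles are created by the algorithm.

### B. Main Contribution

All results concern one dimension, exact gradients, $Q\ge2$, even $n$ and stepsizes at most $1/L$.

First, Theorem 1 gives the optimal exponent on (3) for every $S$. The optimum is over all stepsize rules, including those that know the problem and the whole past.

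Second, its case $S=n$ shows that the drift term in (2) cannot be improved. This holds even for a convex global objective with $\sigma_f^\star\le1/2$.

Third, Theorem 2 gives the minimax exponent for i.i.d. stepsizes when $n\ge8$, $f$ is convex and the clients have three bounded derivatives. On this class, sampling one client is polynomially faster in the worst case than using all of them, whatever stepsize rule full participation uses.

## II. FedAvg on the Line: Algorithm and Preliminary Analysis

This section fixes the setting and states the estimates behind the two theorems.

### A. Algorithm and Stepsize Rules

Fix an even $n$, a cohort size $1\le S\le n$, an integer $Q\ge2$ and a cap $\bar\alpha\in(0,1/L]$. In round $t$, a stepsize $\alpha_t\in[0,\bar\alpha]$ is chosen. Then a uniform $S$-element set $\mathcal S_t$ is drawn independently, and
$$x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tf_i'(x_{i,t}^\ell),\qquad x_{t+1}=\frac1S\sum_{i\in\mathcal S_t}x_{i,t}^Q.$$

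A *rule* may choose $\alpha_t$ using the objectives, the past and independent randomness. An *i.i.d. rule* draws the stepsizes independently from one law, so constant stepsizes are a special case. We study
$$\tau_\epsilon=\inf\{t:|f'(x_t)|\le\epsilon\}.$$

Put $\nu=I_S/S$. The letters $c,C$ denote positive constants that can change from line to line. They may depend on $n,S,Q,\bar\alpha$ and other parameters declared fixed, but not on $\epsilon$, $x_0$ or the parameter $\eta$ below.

### B. Assumptions

Each theorem uses one of the following assumptions.

**Assumption 1.** Half of the clients have objective $r+u$ and half have $r-u$, as in (3). The initial point is $x_0>0$, and $L=9/4$.

Theorem 1 of [1] and its proof show that these objectives are $9/4$-smooth and bounded below, with $|u''|\le5/4$ and $\sigma_f^\star\le1/2$. Here $f=r$, so $\Delta_f\sim x_0$ as $x_0\to\infty$.

**Assumption 2.** Each $f_i\in C^3(\mathbb R)$ is bounded below and satisfies $|f_i'|,|f_i''|,|f_i'''|\le1$. The average $f$ is convex, $\Delta_f\le1$ and $\sigma_f^\star\le1$. We take $L=1$ and denote this class by $\mathcal P$.

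### C. Cells and the Critical Exponent

Give half of the clients the sign $+$ and the others the sign $-$. Let $Y$ be the average sign in a cohort. It is symmetric, with $|Y|\le1$ and $\mathbb EY^2=\nu$.

We rescale the interval between two consecutive points where the client gradients agree to $[0,1]$.

**Definition 1.** Fix $h>0$ with $\bar\alpha h\le2/3$. A *family of cells*, indexed by a parameter $\eta\to0$, has local steps
$$w\mapsto w-\alpha\,[\eta\lambda(w)\pm v(w)],$$
where the sign is that of the client. The functions $\lambda,v$ may depend on $\eta$ and satisfy:

- $1/2\le\lambda\le1$ on $[-1,2]$;
- $v(0)=v(1)=0$, and $\bar\alpha|v'|\le2/3$ on $\mathbb R$;
- $v'(w)\to h\cos\pi w$ uniformly on $[0,1]$ as $\eta\to0$.

The *crossing time* is $\theta=\inf\{t:w_t\le0\}$.

Apart from the $\eta$ term, a round near an endpoint multiplies the distance to it by approximately
$$A_\alpha=\frac{1+Y}2(1-\alpha h)^Q+\frac{1-Y}2(1+\alpha h)^Q=:p_\alpha-q_\alpha Y.$$
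Define $\varphi_\alpha(s)=\mathbb EA_\alpha^s$ and
$$\kappa=\sup\{s\ge0:\ \varphi_\alpha(-s)\le1\ \text{for all }\alpha\in[0,\bar\alpha]\}.\tag{5}$$
For $S=n$ we have $Y=0$ and $\kappa=\infty$.

**Lemma 1.** Let $S<n$ and fix $s$.

(a) We have $\kappa\le(m-1)_+$, and $\kappa\to(m-1)_+$ as $\bar\alpha h\to0$. If $s>(1-m)_+$, then $\varphi_\alpha(s)>1$ for all small $\alpha>0$.

(b) If $0<s<\kappa$, then $\varphi_\alpha(-s)\le1-c\alpha^2$ on $[0,\bar\alpha]$.

(c) Let $S=1$. If $0<s<1/Q$, then $\varphi_\alpha(s)\le1-c\alpha^2$ on $[0,\bar\alpha]$. If $s\notin[0,1/Q]$, then $\varphi_\alpha(s)>1$ on $(0,\bar\alpha]$.

(d) If $Q\bar\alpha h\le1/144$, then $\kappa$ is strictly increasing in $S\in\{2,\dots,n\}$, and
$$1+\kappa\ge0.99\,\frac{\max\{S,n-S\}}{n-1}\,m.$$

*Proof.* See Appendix A.

### D. Preliminary Analysis

Lemma 2 describes one round in a cell. Lemmas 3 and 4 bound the crossing time from below and above. Lemmas 5 and 6 give upper bounds that need no cell structure. Statements about cells hold for all sufficiently small $\eta$.

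**Lemma 2.** Let a round start at $w\in[0,1]$ and end at $w^+$. Let $W$ be its outcome with the term $\eta\lambda$ deleted. Put $z=1-w$ and $Z=1-W$.

(a) We have $W\in[0,1]$ and
$$c\alpha\eta\le W-w^+\le C\alpha\eta,\qquad 3^{-Q}w\le W\le3^Qw,\qquad 3^{-Q}z\le Z\le3^Qz.$$

(b) We have $W=w+D+YN$, where $D,N$ do not depend on the cohort, $|D|\le C\alpha^2w$ and $|N+Q\alpha v(w)|\le C\alpha^2w$.

(c) For each $s\in\mathbb R$ and $\delta>0$, every sufficiently small fixed $\rho>0$ satisfies
$$|\mathbb E(W/w)^s-\varphi_\alpha(s)|\le\delta\alpha^2\qquad(0<w\le\rho,\ 0\le\alpha\le\bar\alpha).$$
The same holds with $(z,Z)$ in place of $(w,W)$.

*Proof.* See Appendix B.

The next two lemmas make a tradeoff precise. Noise brings the iterate within distance $a$ of the exit in about $a^{-\kappa}$ rounds. Small steps then finish the crossing in about $a^2/\eta^2$ rounds. The best rule balances these costs.

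**Lemma 3.** Suppose $1-C_0\eta\le w_0\le1$ for a fixed $C_0$. Then $\mathbb P(\theta>t_\eta)\ge9/10$ in each of the following cases, with $s$ fixed.

(a) Any rule, $S<n$, $0<s<\kappa$, and $t_\eta=c\eta^{-2s/(2+s)}$.

(b) Any rule, $S=n$, and $t_\eta=c\eta^{-2}$. In this case $\theta>t_\eta$ surely.

(c) Any rule, $S=1$, $0<s<1/Q$, and $t_\eta=c\eta^{-s}$.

(d) Any nonzero i.i.d. rule, $S<n$, $0<s<\kappa$, and
$$t_\eta=c\eta^{-s}\max\{\hat\alpha,\eta\}^{s-2},\qquad \hat\alpha=\mathbb E\alpha_t^2/\mathbb E\alpha_t.$$

The constants do not depend on the rule.

*Proof.* See Appendix C.

**Lemma 4.** Let $S<n$, and fix $s_1>(1-m)_+$ and $s_2>\kappa$. Some rule satisfies
$$\mathbb E\theta\le C\eta^{-s_1-2s_2/(2+s_2)}$$
from every $w_0\in(0,1]$. If $S=1$, every fixed stepsize $\alpha\in(0,\bar\alpha]$ satisfies $\mathbb E\theta\le C\eta^{-s_1-s_2}$.

*Proof.* See Appendix D.

**Lemma 5.** Let $f$ be convex and bounded below. Let each $f_i$ be $L$-smooth, with $|f_i'|\le B$ at all possible local iterates. Let $d_0$ be the distance from $x_0$ to $J=\{|f'|\le\epsilon\}$. The constant stepsize $\alpha=\min\{\bar\alpha,\epsilon/(QLB)\}$ gives
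$$\mathbb E\tau_\epsilon\le\frac{2(d_0+\epsilon/L)}{Q\alpha\epsilon}.$$

*Proof.* See Appendix E.

**Lemma 6.** Let Assumption 2 hold and let $S<n$. There is $c_1>0$ such that, for small $\epsilon$, i.i.d. stepsizes uniform on $[0,c_1\sqrt\epsilon]$ give
$$\mathbb E\tau_\epsilon\le C\epsilon^{-(3+\max\{m,2\})/2}$$
uniformly over $\mathcal P$.

*Proof.* See Appendix F.

## III. Main Results

Theorem 1 treats the example of [1], and Theorem 2 treats the worst case over $\mathcal P$. In both, $n,S,Q,\bar\alpha$ are fixed as in Section II-A.

**Theorem 1.** Let Assumption 1 hold, and define $\kappa$ by (5) with $h=1/8$. As $\Delta_f\to\infty$,
$$\inf_{\text{rules}}\mathbb E\tau_{1/2}=\Delta_f^{e_S+o(1)},\qquad 
e_S=\begin{cases}\dfrac12+\dfrac1{2Q},&S=1,\\[2mm] \dfrac32-\dfrac2{2+\kappa},&2\le S<n,\\[2mm] \dfrac32,&S=n.\end{cases}$$
Moreover:

(i) For $S=1$, every fixed stepsize in $(0,\bar\alpha]$ attains the exponent $e_1$.

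(ii) For $S=n$, every rule has $\tau_{1/2}\ge c\Delta_f^{3/2}$ surely. A constant stepsize of order $\Delta_f^{-1/2}$ attains this order.

(iii) If $\bar\alpha\le1/(8QL)$, then $e_2<e_3<\dots<e_n$. For $2\le S<n$ we also have
$$0.99\,\frac{\max\{S,n-S\}}{n-1}\,m\le1+\kappa\le m.$$

*Proof.* See Appendix G.

**Remark 1.** The proofs of both theorems give lower bounds of the form $\mathbb P(\tau_\epsilon>T)\ge4/5$. This implies $\min_{t\le T}\mathbb E|f'(x_t)|^2\ge4\epsilon^2/5$, so they also apply to the criterion of [1]. In particular, part (ii) matches (2). Our upper bounds concern the first visit, which is a weaker requirement than a small expected gradient at a fixed round.

**Remark 2.** If $Q=1$, the mean step on (3) is $-\alpha_tr'(x_t)$, and $1/2\le r'(x_t)\le1$ before $\tau_{1/2}$. The optimal time is then $\Theta(\Delta_f)$ for every $S$. Local steps therefore give a polynomial speedup when $S=1$ and a polynomial slowdown when $S=n$, on the same problem.

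For the worst case, define
$$\mathcal T_S^{\rm iid}(\epsilon)=\inf_{\text{i.i.d. rules}}\ \sup_{\mathcal P}\ \mathbb E\tau_\epsilon,\qquad 
\mathcal T_S^{\rm all}(\epsilon)=\sup_{\mathcal P}\ \inf_{\text{rules}}\ \mathbb E\tau_\epsilon.$$
The first quantity uses one stepsize law for the whole class. The second lets the rule be designed for the instance, so $\mathcal T_S^{\rm all}\le\mathcal T_S^{\rm iid}$.

**Theorem 2.** Let $n\ge8$, and let $\mathcal P$ be the class of Assumption 2. As $\epsilon\to0$, the following hold.

(i) We have $\mathcal T_S^{\rm iid}(\epsilon)=\epsilon^{-E(m)+o(1)}$, where
$$E(m)=\begin{cases}5/2,&m\le2,\\ (3+m)/2,&2\le m\le3,\\ 3,&m\ge3.\end{cases}$$

(ii) Both $\mathcal T_S^{\rm iid}$ and $\mathcal T_S^{\rm all}$ are $\Theta(\epsilon^{-5/2})$ when $m\le2$, which includes $S=1$. Both are $\Theta(\epsilon^{-3})$ when $S=n$.

(iii) If $1<m<\infty$, then $\mathcal T_S^{\rm all}(\epsilon)\ge\epsilon^{-3+4/(m+1)+o(1)}$.

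*Proof.* See Appendix H.

**Remark 3.** Every problem in $\mathcal P$ satisfies BGD, so the reversal does not depend on the failure of that condition. By (ii) and (iii), any cohort with $m>7$ is polynomially slower in the worst case than a single client, even if the larger cohort uses an instance-specific adaptive rule.

## IV. Conclusion

On the example of [1], their full-participation bound is exact, and from $S=2$ onward each additional client raises the optimal exponent under their stepsize cap. A similar reversal holds in the worst case over a class of smooth one-dimensional problems. A linear speedup in an upper bound therefore need not reflect a speedup of the tuned algorithm.

The results are asymptotic, and the constants in the proofs can grow exponentially in $Q$. We do not treat gradient noise or decide whether the sampling term of (2) is tight in higher dimensions. The exact exponent of $\mathcal T_S^{\rm all}$ for $2<m<\infty$ also remains open.

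## Appendix: Proofs

### A. Proof of Lemma 1

The function $\varphi_\alpha(s)$ is smooth in $(\alpha,s)$. It is even in $\alpha$ because $Y$ is symmetric. We have $p_\alpha=1+\binom Q2(\alpha h)^2+O(\alpha^4)$ and $q_\alpha=Q\alpha h+O(\alpha^3)$. Hence $\psi(\alpha,s)=(\varphi_\alpha(s)-1)/\alpha^2$ extends continuously to $\alpha=0$, with
$$\psi(0,s)=\tfrac12Q^2h^2s\big[1-\tfrac1Q+(s-1)\nu\big]=\tfrac12Q^2h^2\nu\,s(s-1+m).\tag{6}$$
Since $\varphi_\alpha$ depends on $\alpha$ and $h$ only through $\alpha h$, this proves (a).

For each $\alpha\in[0,\bar\alpha]$, the function $\psi(\alpha,\cdot)$ is strictly convex, vanishes at $0$ and is nonpositive at $-\kappa$. It is thus negative at $-s$ for $0<s<\kappa$. Compactness of $[0,\bar\alpha]$ gives (b). For $S=1$ we have $\varphi_\alpha(1/Q)=\mathbb E(1-\alpha hY)=1$, and the same argument gives (c).

For (d), put $\bar\nu=\min\{S,n-S\}/S^2$. Hoeffding [17, Theorem 4] shows that a convex function of a sum sampled without replacement has no larger expectation than under sampling with replacement. Applying this to the cohort or its complement gives $\mathbb Ee^{tY}\le e^{\bar\nu t^2/2}$.

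For $\beta\ge0$, write $e^{\beta Y^2/2}=\mathbb E_\zeta e^{\sqrt\beta\zeta Y}$ with $\zeta$ standard normal. If $\beta\bar\nu<1$, we obtain
$$\log\mathbb Ee^{tY+\beta Y^2/2}\le-\tfrac12\log(1-\beta\bar\nu)+\frac{\bar\nu t^2}{2(1-\beta\bar\nu)}\le\frac{\bar\nu(\beta+t^2)}{2(1-\beta\bar\nu)}.\tag{7}$$

Let $\gamma=Q\alpha h\le1/144$. The binomial expansions give $q_\alpha/p_\alpha\le\gamma$ and $\log p_\alpha\ge\frac12(1-1/Q)\gamma^2(1-\gamma^2)$. Also, $-\log(1-x)\le x+x^2/(2(1-\gamma))$ for $|x|\le\gamma$.

Suppose $s\ge0$ and $(s+1)\bar\nu\le0.99(1-1/Q)$. Apply (7) with $t=sq_\alpha/p_\alpha$ and $\beta=s(q_\alpha/p_\alpha)^2/(1-\gamma)$, for which $\beta\bar\nu\le2\gamma^2$. This gives
$$\log\varphi_\alpha(-s)\le\frac{s\gamma^2}2\Big(1-\frac1Q\Big)\Big[\frac{0.99}{(1-\gamma)(1-2\gamma^2)}-(1-\gamma^2)\Big]\le0.$$
Hence $1+\kappa\ge0.99(1-1/Q)/\bar\nu$, which is the stated bound. In particular, $\kappa>0$ for $S\ge3$.

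It remains to show $\kappa_{S+1}>\kappa_S$ when $\kappa_S>0$ and $S+1<n$, where subscripts indicate the cohort size. Obtain a cohort of size $S$ by deleting a random member from one of size $S+1$. The conditional mean of $Y_S$ is then $Y_{S+1}$, and $Y_S$ has strictly larger variance.

Strict Jensen's inequality for $\alpha>0$, and (6) for $\alpha=0$, give
$$\psi_{S+1}(\alpha,-\kappa_S)<\psi_S(\alpha,-\kappa_S)\le0.$$
By compactness, $\psi_{S+1}(\cdot,-s)$ stays negative for some $s>\kappa_S$. ∎

### B. Proof of Lemma 2

The maps $w\mapsto w\mp\alpha v(w)$ fix $0$ and $1$ and have slopes in $[1/3,5/3]$. This gives the bounds on $W$ and $Z$.

Let $d_\ell$ be a client's local iterate without the $\eta$ term, minus its true local iterate. Then $d_0=0$ and $d_{\ell+1}=\chi_\ell d_\ell+\alpha\eta\lambda$, with $\chi_\ell\in[1/3,5/3]$ and $\lambda$ evaluated at the true iterate. By induction, $0\le d_\ell\le C\alpha\eta$ and the true iterates remain in $[-1,1]$. Also $d_Q\ge\alpha\eta/2$. Averaging over the cohort proves (a).

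Write the local iterates without the $\eta$ term as $w_\pm^\ell=w+D_\ell\pm N_\ell$. For some $\xi_\ell$ between $w_+^\ell$ and $w_-^\ell$,
$$D_{\ell+1}=D_\ell-\alpha v'(\xi_\ell)N_\ell,\qquad N_{\ell+1}=N_\ell-\frac\alpha2\big[v(w_+^\ell)+v(w_-^\ell)\big].\tag{8}$$
Since $|v(w_\pm^\ell)|\le Cw$, we have $|w_\pm^\ell-w|\le C\alpha w$. Summing (8) proves (b), with $D=D_Q$ and $N=N_Q$.

For any $\delta'>0$, small $\rho$ and $\eta$ ensure $|v'-h|\le\delta'$ on $[0,3^Q\rho]$. Compare (8) with the same recursion for $v(w)=hw$. The absolute errors satisfy
$$e^D_{\ell+1}\le e^D_\ell+\alpha he^N_\ell+C\delta'\alpha^2w,\qquad e^N_{\ell+1}\le e^N_\ell+\alpha he^D_\ell+C\delta'\alpha w.$$
Consequently $W/w=p-qY$, with $|p-p_\alpha|\le C\delta'\alpha^2$ and $|q-q_\alpha|\le C\delta'\alpha$.

The function $(p,q)\mapsto\mathbb E(p-qY)^s$ is smooth on the compact convex set $\{3^{-Q}\le p\pm q\le3^Q\}$. It is even in $q$, so its $q$-derivative is $O(|q|)$, which is $O(\alpha)$ between the two points. The two values therefore differ by at most $C\delta'\alpha^2$.

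At the other endpoint, replace $v$ by $z\mapsto v(1-z)$ and $Y$ by $-Y$. This proves (c). ∎

### C. Proof of Lemma 3

We use one consequence of optional stopping. If a nonnegative process $V_t$ has conditional mean increments at most $\delta\ge0$ until it reaches level $M$, then
$$\mathbb P(V\text{ reaches }M\text{ by time }t)\le(V_0+\delta t)/M.\tag{9}$$

Fix $0<s<\kappa$ with $S<n$. Choose $K$ so that $w\ge K\eta$ implies $w^+\ge W/2$. For such $w$,
$$(w^+)^{-s}\le W^{-s}+C\alpha\eta w^{-s-1}.$$
Lemmas 1(b) and 2(c) now give the first line below, for a small fixed $\rho$. Taylor's formula and Lemma 2(a,b) give the second:
$$\mathbb E(w^+)^{-s}-w^{-s}\le\begin{cases}w^{-s}(-c\alpha^2+C\alpha\eta/w),&K\eta\le w\le\rho,\\ C(\alpha^2+\alpha\eta),&\rho<w\le1.\end{cases}\tag{10}$$

*Part (a).* For every $\alpha$, the first line of (10) is at most $C\eta^2w^{-s-2}$. Thus both lines are at most $C$ when $w\ge a:=\eta^{2/(2+s)}$. By (9), $\mathbb P(\theta\le t)\le Ca^s(1+t)$.

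*Part (d).* We have $\mathbb E\alpha\le\hat\alpha$ and $\mathbb E\alpha^2=\hat\alpha\,\mathbb E\alpha\le\hat\alpha^2$. Put $a=K_1\eta/\hat\alpha$ with $K_1$ large, and average (10) over $\alpha$. For $w\ge a$ the first line becomes nonpositive.

If $\hat\alpha\ge K_2\eta$ with $K_2\ge1$, the second line is at most $C\hat\alpha^2$. Then (9) gives
$$\mathbb P(\theta\le t)\le Ca^s(1+\hat\alpha^2t),$$
which proves the claim once $K_2$ is large enough.

If $\hat\alpha<K_2\eta$, use $V=(1-w)^2$ instead. By Lemma 2(a,b), its mean increments are at most $C\eta^2$. Hence $\mathbb P(\theta\le t)\le C\eta^2(1+t)$.

*Part (b).* Here $Y=0$ and $\varphi_\alpha(1)\ge1+\alpha^2h^2$. By Lemma 2, for a small fixed $\rho$ and $w\in[3^{-Q}\rho/4,\rho]$,
$$w^+\ge w+c\alpha^2-C\alpha\eta\ge w-C\eta^2.$$
A round starting above $\rho$ ends above $3^{-Q}\rho/2$. Getting from there to below $3^{-Q}\rho/4$, without returning above $\rho$, takes at least $c\eta^{-2}$ rounds.

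*Part (c).* Let $z=1-w$ and $z^+=1-w^+$. For $\eta\le z\le\rho$, concavity and Lemmas 1(c) and 2 give
$$\mathbb E(z^+)^s-z^s\le z^s(-c\alpha^2+C\alpha\eta/z)\le C\eta^2z^{s-2}\le C\eta^s.$$
For $z\le\eta$, we have $(z^+)^s\le C\eta^s$ directly. A crossing requires $z$ to exceed $\rho$, so (9) gives $\mathbb P(\theta\le t)\le C\eta^s(1+t)$. ∎

### D. Proof of Lemma 4

We build the rule in stages. Let $t(b)$ bound the expected time to reach $\{w\le b\}$, uniformly over starting points in $(0,1]$.

Suppose that from every $w\in(b',b]$ there is an attempt that reaches $\{w\le b'\}$ with probability $P\ge P_0$ and has expected duration at most $MP$. After a failure, return to $\{w\le b\}$ and try again. There are at most $1/P_0$ cycles on average. The expected total duration of the attempts is at most $M$ times the expected number of successes, which is at most one. Thus we may take
$$t(b')=t(b)/P_0+M.\tag{11}$$

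By Lemma 1(a) and (5), there are fixed stepsizes $\alpha',\alpha''$ with $\varphi_{\alpha'}(s_1)>1$ and $\varphi_{\alpha''}(-s_2)>1$. Lemma 2(c) provides $\rho<1/4$ such that, with these respective stepsizes,
$$\mathbb EZ^{s_1}\ge(1+c)z^{s_1}\quad(z\le\rho),\qquad \mathbb EW^{-s_2}\ge(1+c)w^{-s_2}\quad(w\le\rho).\tag{12}$$

*Step 1: leaving the entrance.* Use $\alpha'$. After every round, $1-w^+\ge\max\{Z,c\eta\}$. By (12), from the second round on the bounded process $z_t^{s_1}$ gains at least $c\eta^{s_1}$ in mean while $z_t\le\rho$. Hence $t(1-\rho)\le C\eta^{-s_1}$.

*Step 2: crossing the middle.* On $[\rho/2,1-\rho]$ we have $v\ge c$. Since $S<n$, the event $Y\ge1/S$ has positive probability. On this event, Lemma 2(b) shows that a sufficiently small fixed stepsize decreases $w$ by a constant. A bounded run of such rounds reaches $\{w\le\rho/2\}$. By (11), $t(\rho/2)\le C\eta^{-s_1}$.

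*Step 3: approaching the exit.* Let $0<a<\rho/2$. From $w\in(a,\rho/2]$, use $\alpha''$ until the time $\sigma$ at which the iterate leaves $(a,\rho]$. Let $P$ be the probability that it leaves below.

The function $V(w)=\max\{w,3^{-Q}a\}^{-s_2}$ is bounded and nonincreasing. Before $\sigma$, we have $w^+\le W$ and $W\ge3^{-Q}a$. Thus (12) gives $\mathbb EV(w^+)\ge V(w)+c$. By optional stopping,
$$(\rho/2)^{-s_2}+c\,\mathbb E\sigma\le\rho^{-s_2}+Ca^{-s_2}P.$$
It follows that $P\ge ca^{s_2}$ and $\mathbb E\sigma\le Ca^{-s_2}P$. By (11),
$$t(a)\le C\eta^{-s_1}a^{-s_2},\tag{13}$$
with $C$ independent of $a$.

*Step 4: exiting.* Take $a=\eta^{2/(2+s_2)}$. From $w\in(0,a]$, use $\alpha=c_0\eta/a$ until the iterate leaves $(0,2a]$. For small $c_0$, its mean increment is at most
$$C\alpha^2a-c\alpha\eta\le-c\eta^2/a.$$
The stopped process stays above $-C\eta$, and $\eta/a\to0$. So it exits above with probability at most $2/3$, and its expected duration is at most $Ca^2/\eta^2=Ca^{-s_2}$. Equations (11) and (13) prove the first claim.

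Now let $S=1$ and fix any $\alpha\in(0,\bar\alpha]$. Lemma 1(c) allows $\alpha'=\alpha''=\alpha$. For small $\eta$ we have $v\ge0$ on $[0,1]$. Hence $Y=1$ implies $W\le w-\alpha v(w)$, so Step 2 also works with $\alpha$.

In (13), take $a=c\eta$ with $c$ so small that Lemma 2(a) gives $w^+\le0$ whenever $w\le a$. One further round completes the crossing. ∎

### E. Proof of Lemma 5

The set $J$ is a nonempty interval. By reflection, assume that $x_0$ lies to its right. Local iterates satisfy $|x_{i,t}^\ell-x_t|\le\ell\alpha B$. So, to the right of $J$,
$$\mathbb E[x_{t+1}-x_t\mid x_t]\le-Q\alpha\epsilon+\tfrac12Q^2\alpha^2LB\le-\tfrac12Q\alpha\epsilon.$$
A round moves the iterate by at most $\epsilon/L$ and changes $f'$ by at most $\epsilon$. It therefore cannot jump over $J$. Optional stopping gives the bound. ∎

### F. Proof of Lemma 6

Put $\beta=c_1\sqrt\epsilon$ and $b=c_2\epsilon/\beta$. We will choose $c_2$ small, then $c_1$ small, and finally take $\epsilon$ small enough that $b\le1$ and $\beta\le\bar\alpha$. Constants do not depend on $c_1,c_2$ until these have been chosen.

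By reflection and translation, assume that $J=\{|f'|\le\epsilon\}$ has right endpoint $0$ and $x_0>0$. Then $x_0\le1/\epsilon$.

*Step 1: moments of a round.* Define
$$G=\frac1n\sum_i(f_i')^2,\qquad H=G+b^2,\qquad g=\sqrt H.$$
Then $b^2\le H\le2$, $|H'|\le2g$, $|H''|\le4$ and $|g'|\le1$. Also $|f'|\le g$ and $|f_i'|\le\sqrt n\,g$.

Client $i$ moves by $-Q\alpha f_i'+O(\alpha^2|f_i'|)$. To the next order, this displacement is $-Q\alpha f_i'+\binom Q2\alpha^2f_i'f_i''+O(\alpha^3)$. For given $\alpha$, the server's displacement $\xi$ therefore satisfies $|\xi|\le C\alpha g$ and
$$\begin{aligned}\mathbb E\xi&=-Q\alpha f'+\tfrac14Q^2\alpha^2\nu mH'+O(\alpha^3),\\ \mathbb E\xi^2&=Q^2\alpha^2\big[\nu G+(1-\nu)(f')^2\big]+O(\alpha^3g^2).\end{aligned}\tag{14}$$
Here we used $\nu m=1-1/Q$.

*Step 2: a test function.* Let $y(x)=\int_0^xb/H$, an increasing bijection of $\mathbb R$. Write $H_y$ for $H$ as a function of $y$. Define
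$$\omega(x)=\int_0^\infty\Big(\frac{H_{y(x)+s}}{H_{y(x)}}\Big)^{m/2}e^{-s}\,ds,\qquad V(x)=\int_0^x\omega.$$
The derivative of $H^{m/2}\omega$ with respect to $y$ is $H^{m/2}(\omega-1)$. Equivalently,
$$H\omega'+\tfrac m2H'\omega=b(\omega-1).\tag{15}$$
This equation and its derivative give
$$\omega'\le C\omega/g,\qquad |\omega'|\le C(1+\omega)/g,\qquad |\omega''|\le C(1+\omega)/g^2.$$

For small $\beta$, both $g$ and $1+\omega$ thus change by at most a factor of two between $x$ and $x+\xi$. For $x>0$, Taylor's formula and (14) yield
$$\mathbb EV(x+\xi)-V(x)\le-\tfrac12Q\alpha f'\omega+\tfrac12Q^2\alpha^2\nu\big[\tfrac m2H'\omega+G\omega'\big]+C\alpha^3(1+\omega).\tag{16}$$
The term $\alpha^2(f')^2\omega'\le C\alpha^2f'\omega$ has been absorbed into the first term.

By (15), the bracket equals $b(\omega-1)-b^2\omega'$, which is at most $(m+1)b\omega-bG/H$. If $G\ge b^2$, then $G/H\ge1/2$. Otherwise $b\le g\le3b$ on $[x,x+b]$, and the integral defining $\omega$ gives $\omega(x)\ge c$. In both cases the bracket is at most $Cb\omega-b/2$.

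Average (16) over $\alpha$ and use $f'>\epsilon$:
$$\mathbb EV(x+\xi)-V(x)\le\beta\epsilon\big[-c\omega+Cc_2\omega-cc_2+Cc_1^2(1+\omega)\big].$$
Choose $c_2$ and then $c_1$ small. The right side is then at most $-c\epsilon^{3/2}$.

*Step 3: the passage time.* Put $\Lambda=(2/b^2)^{(m-2)_+/2}\le C\epsilon^{-(m-2)_+/2}$. For all $y$ and $s$,
$$H_{y+s}^{m/2}H_y^{1-m/2}\le\Lambda(H_y+H_{y+s}).$$
For $m\le2$ this follows from the weighted arithmetic–geometric mean inequality. For $m>2$ it follows from $b^2\le H\le2$.

For an interval $I$, we have $\int_{y(I)}H_y\,dy=b|I|$ and $\int_{y(I)}H_{y+s}\,dy\le b|I|+2s$ for $s\ge0$. Substituting $dx=H_y\,dy/b$ gives
$$\int_I\omega\,dx\le2\Lambda(|I|+1/b).$$
Let $\sigma$ be the first time that $x_t\le0$. A round has length at most $Q\beta$, so optional stopping gives
$$\mathbb E\sigma\le C\epsilon^{-3/2}\int_{-Q\beta}^{x_0}\omega\le C\Lambda\epsilon^{-3/2}\big(x_0+\epsilon^{-1/2}\big).\tag{17}$$

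*Step 4: landing in $J$.* The iterate might jump over $J$. This is possible only if $J$ is bounded, in which case $|J|\ge2\epsilon$.

Given $x_t$ and the cohort, the map $\alpha\mapsto x_{t+1}$ is $2^Q$-Lipschitz and equals $x_t$ at zero. If some $\alpha\le\beta$ jumps over $J$, the stepsizes that land in $J$ therefore have measure at least $2^{1-Q}\epsilon$. In every round, the probability of a jump is thus at most $C\beta/\epsilon$ times the probability of landing. Summing over rounds, the expected number of jumps before $\tau_\epsilon$ is at most $C\epsilon^{-1/2}$.

By (17), the first passage takes at most $C\Lambda\epsilon^{-5/2}$ rounds on average. Each jump ends within $Q\beta$ of $J$. By (17) or its reflection, the next passage then takes at most $C\Lambda\epsilon^{-2}$ rounds on average. Altogether, $\mathbb E\tau_\epsilon\le C\Lambda\epsilon^{-5/2}$. ∎

### G. Proof of Theorem 1

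*The cells.* Differentiating (3) gives
$$u'=\Big(\tfrac12\sin\sqrt r+\tfrac14\sqrt r\cos\sqrt r\Big)r',\qquad u''=-\tfrac18\sin\sqrt r+o(1)\quad(x\to\infty).$$
The positive zeros $X_1<X_2<\cdots$ of $u'$ satisfy $\sqrt{r(X_k)}=(k-\frac12)\pi+O(1/k)$. Thus $X_k\sim\pi^2k^2$ and $\ell_k:=X_{k+1}-X_k\sim2\pi^2k$. Set
$$x=X_k+\ell_kw,\qquad \eta=1/\ell_k,\qquad \lambda(w)=r'(x),\qquad v(w)=(-1)^ku'(x)/\ell_k.$$

Uniformly for $w\in[0,1]$, we have $\sqrt{r(x)}=(k-\frac12)\pi+\pi w+o(1)$. Hence $v'(w)\to\frac18\cos\pi w$. Also $\bar\alpha|v'|\le\frac49\cdot\frac54<\frac23$, and $1/2\le\lambda\le1$ on $[-1,2]$ for large $k$. After exchanging the client signs for odd $k$, these intervals form a family of cells with $h=1/8$.

Each local step is a nondecreasing map that fixes $0$ and does not move any $X_k$ to the right. So each $[0,X_k]$ is invariant, and $\tau_{1/2}$ is the first time that $x_t\le1/\sqrt3$. Define $K$ by $X_K<x_0\le X_{K+1}$. Then $K\asymp\Delta_f^{1/2}$.

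*Lower bounds.* By Lemma 2(a), the iterate leaves cell $k+1$ within a bounded distance of $X_{k+1}$. It therefore skips no cell with $K/2\le k<K$, and it enters each at a point allowed by Lemma 3. In particular, $\tau_{1/2}\ge cK$ surely.

Call such a cell fast if it is entered and then crossed within $t_\eta$ rounds. Conditioning on the past at entry, each cell is fast with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ no more than half are fast. On that event,
$$\tau_{1/2}\ge cK\min t_\eta,\tag{18}$$
where the minimum is over these cells, all of which have $\eta\asymp1/K$.

For $S=1$, use Lemma 3(c) and let $s\uparrow1/Q$. For $2\le S<n$ with $\kappa>0$, use Lemma 3(a) and let $s\uparrow\kappa$. If $\kappa=0$, the bound $cK$ suffices. These give the exponents $e_S$. For $S=n$, Lemma 3(b) gives $\tau_{1/2}\ge cK^3$ surely.

*Upper bounds.* On $[0,X_{K+1}]$ we have $|f_i'|\le C\Delta_f^{1/2}$. Lemma 5 gives $\mathbb E\tau_{1/2}\le C\Delta_f^{3/2}$, which completes (ii).

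For $S<n$, apply Lemma 4 in every cell with $k\ge k_0$, where $k_0$ is a large constant. On the remaining interval $[0,X_{k_0}]$, Lemma 5 gives a bounded expected time. Summing over cells,
$$\mathbb E\tau_{1/2}\le CK^{1+s_1+2s_2/(2+s_2)}.$$
If $S=1$, then $(1-m)_+=1/Q$ and $\kappa=0$. If $S\ge2$, then $m>1$. Letting $s_1\downarrow(1-m)_+$ and $s_2\downarrow\kappa$ gives $e_S$ in both cases.

For (i), use the constant-stepsize part of Lemma 4 in the large cells. At any $x>1/\sqrt3$, at least one of the two client types has $f_i'(x)\ge1/2$. Its first step moves left by at least $\alpha/2$, and by monotonicity its later steps do not move right. A bounded run of such rounds reaches the target from anywhere in the invariant interval $[0,X_{k_0}]$. The remaining expected time is again bounded.

Finally, $\bar\alpha\le1/(8QL)$ gives $Q\bar\alpha h\le1/144$, so (iii) follows from Lemma 1(a,d). ∎

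### H. Proof of Theorem 2

Lemma 5, with $B=L=1$ and $d_0\le1/\epsilon$, gives $\mathcal T_S^{\rm iid}\le C\epsilon^{-3}$. Together with Lemma 6, this proves $\mathcal T_S^{\rm iid}\le C\epsilon^{-E(m)}$.

For the lower bounds, fix a smooth, odd, nondecreasing function $\chi$ equal to $1$ on $[1,\infty)$. Let
$$f(x)=2\epsilon\int_0^x\chi,\qquad x_0=\frac1{2\epsilon}.$$
Then $f$ is convex, $\Delta_f\le1$, and its first three derivatives are $O(\epsilon)$. All its $\epsilon$-stationary points lie in $(-1,1)$. We split $f$ among the clients in two ways.

*Instance A: a third-order uphill drift.* Let $F(x)=\sin x+\frac12\sin2x$ and
$$f_i(x)=f(x)+hF(x+2\pi i/n),\qquad 0<h\le1/10.$$
The average is $f$, and the instance belongs to $\mathcal P$ for small $\epsilon$.

For $x\ge1+Q$, all local iterates stay where $f'=2\epsilon$. Write $g=F'$, evaluated at $x+2\pi i/n$, and put $\gamma=\alpha h$. Client $i$ moves by
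$$-Q\gamma g+\binom Q2\gamma^2gg'-\gamma^3\Big[\binom Q3g(g')^2+\frac12\sum_{\ell=0}^{Q-1}\ell^2\,g^2g''\Big]+O(\gamma^4+\alpha\epsilon),$$
with an implied constant independent of $h$.

The functions $g$, $gg'$, $g(g')^2$ and $g^2g''$ are trigonometric polynomials of degree at most $6<n$. Their averages over the clients thus equal their means over a period, which are $0$, $0$, $3/4$ and $-3/2$. Since $\sum_{\ell<Q}\ell^2=\binom Q3+\binom{Q+1}3$, the server's displacement $\xi$ satisfies
$$\mathbb E\xi=\tfrac34\binom{Q+1}3\gamma^3+O(\gamma^4+\alpha\epsilon).$$

Fix $h$ small. Then $\mathbb E\xi\ge c\alpha^3-C\alpha\epsilon$ and $|\xi|\le Q\alpha$ for all $\alpha\le\bar\alpha$. For small $\epsilon$,
$$\mathbb Ee^{-\sqrt\epsilon\,\xi}\le1-\sqrt\epsilon\,\mathbb E\xi+\epsilon Q^2\alpha^2\le1+\sqrt\epsilon\,(C\alpha\epsilon-c\alpha^3).\tag{19}$$
The right side is at most $1+C\epsilon^2$ for every $\alpha$. Under any rule, $\exp(-\sqrt\epsilon\,x_t-C\epsilon^2t)$ is therefore a supermartingale until $x_t<1+Q$. It follows that
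$$\mathbb P(\tau_\epsilon\le t)\le\exp\big(C\epsilon^2t-c\epsilon^{-1/2}\big).$$
This proves $\mathcal T_S^{\rm all}\ge c\epsilon^{-5/2}$ for every $S$.

For a nonzero i.i.d. rule, the Cauchy–Schwarz inequality gives $\mathbb E\alpha^3\ge\hat\alpha^2\,\mathbb E\alpha$. If $\hat\alpha\ge K_0\sqrt\epsilon$ for a large constant $K_0$, the average of (19) over $\alpha$ is at most $1$. Then $\mathbb P(\tau_\epsilon<\infty)\le e^{-c/\sqrt\epsilon}$, so $\mathbb E\tau_\epsilon=\infty$. The zero rule never moves. Among i.i.d. rules, it remains to treat $\hat\alpha<K_0\sqrt\epsilon$.

*Instance B: repeated cells.* Give half of the clients $f-h\cos x$ and the others $f+h\cos x$, with a fixed $h\in(0,1/2]$. This instance belongs to $\mathcal P$ for small $\epsilon$.

The intervals $[k\pi,(k+1)\pi]$ with $k\ge2$ are cells with $\eta=2\epsilon/\pi$, $\lambda=1$ and $v(w)=(h/\pi)\sin\pi w$, after exchanging the signs for odd $k$. The iterate must cross at least $c/\epsilon$ of them. The argument for (18) gives
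$$\mathbb P(\tau_\epsilon\ge c\,t_\eta/\epsilon)\ge4/5.\tag{20}$$

For $S=n$, Lemma 3(b) and (20) give $\mathcal T_n^{\rm all}\ge c\epsilon^{-3}$. With Instance A and the upper bounds, this proves (ii).

For $1<m<\infty$, fix $0<s<m-1$. By Lemma 1(a), we can choose $h$ so that $\kappa>s$. Lemma 3(a) and (20) give $\mathcal T_S^{\rm all}\ge c\epsilon^{-1-2s/(2+s)}$. Letting $s\uparrow m-1$ proves (iii).

Finally, let $2<m<\infty$ and also require $s<2$. For an i.i.d. rule with $\hat\alpha<K_0\sqrt\epsilon$, Lemma 3(d) and (20) give
$$\mathbb E\tau_\epsilon\ge c\,\epsilon^{-1-s}\,\epsilon^{(s-2)/2}=c\,\epsilon^{-2-s/2}.$$
Letting $s\uparrow\min\{m-1,2\}$ gives the exponent $E(m)$. The other cases of (i) follow from (ii). ∎
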